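# SHARP CONVERGENCE ESTIMATES FOR AN INVERSION-FREE CONTINUOUS NEWTON METHOD FOR WELL-POSED OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Airapetyan and Smirnova introduced a system of two vector differential equations that solves $F(x)=0$ in a Hilbert space without inverting $F'$. They proved that it converges, more slowly than Newton's method, when its gain is small. We assume that $F'$ is Lipschitz and uniformly invertible in a ball whose radius is given explicitly by the data. We prove convergence for every gain and every initial auxiliary vector, with Newton's rate $e^{-t}$ above an explicit threshold. Examples in $\mathbb R^4$ show that the resulting bound on the convergence time is optimal up to an absolute constant, and that the radius cannot be reduced by any fixed factor. In infinite dimensions convergence can fail if $F'$ is not uniformly continuous, even for a nearly isometric $C^\infty$ diffeomorphism.

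**AMS Subject Classification:** 65J15, 58C15, 34G20

**Key Words:** nonlinear problem, dynamical systems method, Newton method, differential inequality, lower bound

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. We study the equation

$$F(x)=0,\qquad F:H_1\to H_2, \tag{1.1}$$

in the well-posed case, where $\|[F'(x)]^{-1}\|\le M_1$ in a ball $U(r,x_0):=\{x:\|x-x_0\|<r\}$. If $r>M_1\|F(x_0)\|$, a solution is the limit of Gavurin's continuous Newton method [6],

$$\dot x=-[F'(x)]^{-1}F(x),\qquad x(0)=x_0, \tag{1.2}$$

along which $F(x(t))=e^{-t}F(x_0)$. The inversion in (1.2) can be avoided by evolving an approximate inverse together with $x$, see [1], [11], [12]. For instance, local exponential convergence is proved in [12] for

$$\dot x=-BF(x),\qquad \dot B=-F'^*(x)F'(x)B+F'^*(x).$$

Airapetyan and Smirnova [2] replaced the unknown operator by a single vector:

$$\dot x=-\xi,\qquad x(0)=x_0, \tag{1.3}$$

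$$\dot\xi=-\xi-\rho F'^*(x)\{F'(x)\xi-F(x)\},\qquad \xi(0)=\xi_0. \tag{1.4}$$

We call $\rho>0$ the gain and put $a:=\rho/M_1^2$. Their main result [2, Theorem 2.2] assumes $\|F'\|\le M_2$ and $\|F''\|\le M_3$ in a sufficiently large ball, and $\|\xi_0\|<(M_1^2M_2M_3)^{-1}$. It gives the rate $e^{-at}$ for sufficiently small $a<1$. As they point out, this is usually far slower than (1.2).

Elimination of $\xi$ turns (1.3)-(1.4) into a damped mechanical system,

$$\ddot x+\dot x+\rho F'^*(x)\{F'(x)\dot x+F(x)\}=0. \tag{1.5}$$

Related systems are well known in optimization. For scalar damping and a potential satisfying the Polyak–Łojasiewicz inequality, [4] gives global rates that deteriorate with the Lipschitz constant of the gradient, and [10] gives faster local rates. For convex potentials and Hessian-driven damping, the distance to Newton's trajectory is estimated in [3], [5]. These results do not cover (1.5), whose potential need not be convex and whose damping is neither scalar nor driven by the Hessian.

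Our aim is to describe the convergence of (1.3)-(1.4) for all gains. Let $F'$ be $M_3$-Lipschitz in the ball. In the simplest case, $\xi_0=0$, $a\ne1$ and $r>2M_1\|F(x_0)\|$, Theorem 2.3 gives convergence to a solution $\hat x$ with

$$\|x(t)-\hat x\|\le\Big(1+\frac1{|1-a|}\Big)M_1\|F(x_0)\|\,\exp\Big(-\min\{1,a\}\Big(t-\frac{h}{|1-a|}\Big)\Big),$$

where $h=M_1^2M_3\|F(x_0)\|$. There is no smallness condition, $M_2$ does not appear, and every $a>1$ yields Newton's rate. The nonlinearity only delays the decay. The theorem admits any $\xi_0$, with a correspondingly larger ball. For large $\rho$ it needs only $r>M_1\|F(x_0)\|$. Its hypotheses follow from those of [2, Theorem 2.2].

Section 3 contains matching examples, in which $\xi_0$ is arbitrarily small but nonzero. In the setting of Corollary 3.5, the worst-case time needed to reach a relative residual $\delta$ is

$$\frac{h}{1+a}+\frac{\log(1/\delta)}{\min\{1,a\}}$$

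up to absolute constants. The examples also show that the radius is sharp, and that $C^\infty$ smoothness does not suffice for convergence in infinite dimensions. All results concern the continuous method; we make no claim about the cost of its discretization.

## 2. Nonlinear Problems with an Arbitrary Gain

Throughout, $c:=\min\{1,a\}$, and the subscript $0$ denotes an initial value. The convergence proof rests on the following lemma.

**Lemma 2.1.** *Let $a>0$, $a\neq1$ and $K\ge0$. Let $R,z,u$ be nonnegative locally Lipschitz functions on $[0,t^*)$ such that $R$ is nonincreasing, $z_0\le R_0$, and almost everywhere*

$$\dot R\le-(1+a)(R-z),\qquad \dot z\le-z+u,\qquad \dot u\le-au-\frac{Ka}{1+a}R\dot R. \tag{2.1}$$

*Put*

$$\Gamma:=\Big(R_0+\frac{u_0}{|1-a|}\Big)\exp\Big(\frac{cKR_0}{|1-a|}\Big). \tag{2.2}$$

*Then on $[0,t^*)$*

$$z\le\Gamma e^{-ct},\qquad R\le2\Gamma e^{-ct},\qquad u\le|1-a|\Gamma e^{-ct}, \tag{2.3}$$

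$$\int_0^te^{s-t}u(s)\,ds\le(\Gamma-R_0)e^{-ct}. \tag{2.4}$$

*Proof.* Let $g:=-\frac{Ka}{1+a}R\dot R\ge0$, and introduce the nondecreasing function

$$\Psi(t):=R_0+\frac1{|1-a|}\Big(u_0+\int_0^te^{cs}g(s)\,ds\Big).$$

The last inequality in (2.1) gives

$$u(t)\le e^{-at}u_0+\int_0^te^{-a(t-s)}g(s)\,ds\le|1-a|\,e^{-ct}\Psi(t).$$

The convolution of $e^{-t}$ and $e^{-at}$ is $E(t)=(e^{-at}-e^{-t})/(1-a)\le e^{-ct}/|1-a|$. Hence

$$\int_0^te^{s-t}u(s)\,ds\le E(t)u_0+\int_0^tE(t-s)g(s)\,ds\le e^{-ct}(\Psi(t)-R_0).$$

The second inequality in (2.1) now yields $z\le e^{-ct}\Psi$.

Let $y:=e^{ct}R$ and $m:=1+a-c=\max\{1,a\}$. By the first inequality in (2.1), $\dot y\le-my+(1+a)\Psi$. Since $\Psi$ is nondecreasing and $y(0)\le\Psi(0)$,

$$y\le\frac{1+a}{m}\Psi\le2\Psi.$$

Using $a/m=c$, we get

$$\dot\Psi=\frac{Ka}{(1+a)|1-a|}(-\dot R)\,y\le\frac{cK}{|1-a|}(-\dot R)\Psi.$$

The integral of $-\dot R$ is at most $R_0$. Therefore $\Psi\le\Gamma$, which proves (2.3) and (2.4). □

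We also need the classical local form of the Hadamard–Lévy theorem, see [9].

**Lemma 2.2.** *Let $F$ be $C^1$ in $U(r,x_0)$, with $\|[F'(x)]^{-1}\|\le M_1$ there, and let $\mathcal B:=\{w:M_1\|w-F(x_0)\|<r\}$. There is an $M_1$-Lipschitz $C^1$ map $G:\mathcal B\to U(r,x_0)$ with $G(F(x_0))=x_0$ and $F(G(w))=w$. If a continuous path $x(t)$ in $U(r,x_0)$ starts at $x_0$ and $F(x(t))\in\mathcal B$ for all $t$, then $x(t)=G(F(x(t)))$.*

*Proof.* For $w\in\mathcal B$, lift the segment from $F(x_0)$ to $w$ by the inverse function theorem, starting at $x_0$. Any partial lift has length at most $M_1\|w-F(x_0)\|<r$, so the lift extends to the whole segment. Call its endpoint $G(w)$. Covering the lift by finitely many neighborhoods in which $F$ is a diffeomorphism shows that $G$ is continuous. Hence $G'=[F'(G)]^{-1}$, and $G$ is $M_1$-Lipschitz on the convex set $\mathcal B$. Finally, the set of $t$ with $x(t)=G(F(x(t)))$ contains $0$ and is closed. It is open because $F$ is locally injective. □

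For the data of (1.3)-(1.4) put

$$z_0:=M_1\|F(x_0)\|,\qquad v_0:=\|\xi_0\|,\qquad u_0:=M_1\|F'(x_0)\xi_0-F(x_0)\|,$$

$$R_0:=\sqrt{z_0^2+v_0^2/a},\qquad P_0:=v_0^2+\tfrac a2u_0^2,\qquad K:=M_1M_3,$$

and define $\Gamma$ by (2.2).

**Theorem 2.3.** *Let $\xi_0\in H_1$ and $\rho>0$, with $a=\rho/M_1^2\ne1$. Assume that:*

*1. $F$ is continuously Fréchet differentiable in $U(r,x_0)$, and $F'(x)$ is invertible there with $\|[F'(x)]^{-1}\|\le M_1$.*

*2. $\|F'(x)-F'(y)\|\le M_3\|x-y\|$ for all $x,y\in U(r,x_0)$.*

*3. At least one of the following conditions holds:*

$$r>z_0+\min\{R_0,\ \Gamma-R_0\}, \tag{2.5}$$

$$\theta:=K\sqrt{2aP_0}<1\quad\text{and}\quad r>v_0+u_0+\frac{KP_0}{1-\theta}. \tag{2.6}$$

*Then:*

*1. Problem (1.3)-(1.4) has a unique solution on $[0,\infty)$, and $x(t)\in U(r,x_0)$.*

*2. $x(t)$ converges to a solution $\hat x$ of (1.1).*

*3. For all $t\ge0$,*

$$M_1\|F(x(t))\|\le\Gamma e^{-ct}, \tag{2.7}$$

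$$M_1\|F'(x(t))\xi(t)-F(x(t))\|\le|1-a|\,\Gamma e^{-ct}, \tag{2.8}$$

$$M_1\|F(x(t))-e^{-t}F(x_0)\|\le(\Gamma-R_0)e^{-ct}, \tag{2.9}$$

$$\|x(t)-\hat x\|\le\mu\Gamma e^{-ct}, \tag{2.10}$$

*where $\mu=1$ under (2.5) and $\mu=2\sqrt a/c$ under (2.6).*

*Proof.* The right-hand side of (1.3)-(1.4) is Lipschitz and bounded on bounded subsets of $U(r,x_0)\times H_1$. Let $[0,t^*)$ be the maximal interval of existence in this domain. Write $A:=F'(x(t))$ and, following [2], $w:=F(x(t))$ and $W:=A\xi-w$. Then

$$\dot w=-A\xi=-w-W,\qquad \dot\xi=-\xi-\rho A^*W. \tag{2.11}$$

The function $W$ is locally Lipschitz, hence differentiable almost everywhere. Since $A\dot\xi-\dot w=-\rho AA^*W$, difference quotients and assumption 2 give

$$\|\dot W+\rho AA^*W\|\le M_3\|\xi\|^2\quad\text{a.e.} \tag{2.12}$$

Put $z:=M_1\|w\|$, $u:=M_1\|W\|$, $v:=\|\xi\|$ and $R:=\sqrt{z^2+v^2/a}$. These functions are locally Lipschitz. Each has zero derivative almost everywhere on its zero set, which justifies the divisions below. Both $A$ and $A^*$ are bounded below by $1/M_1$, so (2.11) and (2.12) imply

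$$\dot z\le-z+u,\qquad \dot v\le-v+\rho\|A^*W\|,\qquad \dot u\le-\rho\|A^*W\|+Kv^2\le-au+Kv^2. \tag{2.13}$$

In [2] the term $Kv^2$ is controlled by a smallness assumption. We control it by the dissipation of the mechanical energy, a standard Lyapunov function for damped systems (compare [3]). By (2.11),

$$aR\dot R=\frac12\frac d{dt}\big(v^2+\rho\|w\|^2\big)=-v^2-\rho\|A\xi\|^2\le-(1+a)v^2. \tag{2.14}$$

Thus $R$ is nonincreasing and $v^2\le-\frac a{1+a}R\dot R$. Moreover $v^2=a(R^2-z^2)\ge aR(R-z)$, so (2.14) gives $\dot R\le-(1+a)(R-z)$. Lemma 2.1 therefore applies and proves (2.7) and (2.8) on $[0,t^*)$. Estimate (2.9) follows from (2.4), because $w(t)-e^{-t}w_0=-\int_0^te^{s-t}W(s)\,ds$.

Since $v\le\sqrt aR_0$, we have $t^*=\infty$ as soon as $\sup_{t<t^*}\|x(t)-x_0\|<r$.

Suppose (2.5) holds. From $z\le R_0$ and (2.9),

$$M_1\|w(t)-w_0\|\le z_0+\min\{R_0,\Gamma-R_0\}<r.$$

By Lemma 2.2, $x(t)=G(w(t))$, and $\|x(t)-x_0\|$ satisfies the same bound. Hence $t^*=\infty$. Also $0\in\mathcal B$, so $\hat x:=G(0)$ solves (1.1), and $\|x(t)-\hat x\|\le z(t)$. This gives (2.10) with $\mu=1$.

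Suppose (2.6) holds, and let $P:=v^2+\frac a2u^2=v^2+\frac\rho2\|W\|^2$. By (2.11) and (2.12),

$$\frac d{dt}v^2\le-v^2+\rho^2\|A^*W\|^2,\qquad \frac\rho2\frac d{dt}\|W\|^2\le-\rho^2\|A^*W\|^2+aKuv^2.$$

Hence $\dot P\le-(1-K\sqrt{2aP})v^2$. As $\theta<1$, it follows that $P\le P_0$ and $\int_0^{t^*}v^2\,dt\le P_0/(1-\theta)$. By (2.13), $\dot v+\dot u\le-v+Kv^2$, so

$$\int_0^{t^*}v\,dt\le v_0+u_0+\frac{KP_0}{1-\theta}<r.$$

Thus $t^*=\infty$, and $x(t)$ has a limit $\hat x\in U(r,x_0)$, which solves (1.1) by (2.7). Integrating $v\le\sqrt aR\le2\sqrt a\,\Gamma e^{-ct}$ over $[t,\infty)$ gives (2.10). □

**Remark 2.4.** If $a=1$ and $r>z_0+R_0$, the theorem applies after a slight increase of $M_1$. In particular, if assumptions 1 and 2 hold in the whole space, the method converges for all $x_0$, $\xi_0$ and $\rho$.

For fixed $x_0,\xi_0$ one has $\Gamma-R_0=O(1/\rho)$ as $\rho\to\infty$. So (2.5) holds for all large $\rho$ whenever $r>M_1\|F(x_0)\|$. By (2.9), $x(t)$ is then within $O(\rho^{-1}e^{-t})$ of the solution $G(e^{-t}F(x_0))$ of (1.2).

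For $F(x)=x/M_1$ on $\mathbb R$ and $\xi_0=0$,

$$x(t)=x_0\frac{ae^{-t}-e^{-at}}{a-1},\qquad |x(t)|\ge|x_0|e^{-ct}, \tag{2.15}$$

with $x(t)=x_0(1+t)e^{-t}$ when $a=1$. Thus the exponent $c$ is optimal, and the exclusion of $a=1$ is necessary. In this example no ball with $r\le M_1\|F(x_0)\|$ contains a solution.

**Remark 2.5.** The hypotheses of [2, Theorem 2.2] imply (2.6). Put $\kappa:=M_1M_2\ge1$ and $y:=v_0+a\kappa u_0/(1-a)$. In our notation, conditions (2.14), (2.28) and (2.29) of [2] read

$$a<1,\qquad\theta_1:=\frac{\kappa Ky}{1-a}<1,\qquad r\ge\frac ya+\frac{y\theta_1}{a(1-\theta_1)}.$$

The case $y=0$ is trivial. Otherwise $y/a>v_0+u_0$, and $y\ge v_0+au_0$ gives $y\theta_1/a\ge Ky^2/a\ge KP_0$. Finally, $\theta\le K(\sqrt{2a}\,v_0+au_0)\le\theta_1$, since $\sqrt{2a}(1-a)\le1$.

If explicit constants are not required, the Lipschitz condition can be weakened.

**Theorem 2.6.** *Let $\rho>0$ and $\xi_0\in H_1$. Suppose that assumption 1 of Theorem 2.3 holds with $r>z_0+R_0$, and that $F'$ is uniformly continuous in $U(r,x_0)$. To ensure local solvability, let $H_1$ be finite-dimensional or $F'$ be locally Lipschitz. Then every maximal solution of (1.3)-(1.4) is global, and there is a solution $\hat x$ of (1.1) with $\|x(t)-\hat x\|=O(e^{-c't})$ for every $c'<c$.*

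*Proof.* Relations (2.11) and (2.14) do not use assumption 2, and $F'$ is bounded in the ball by uniform continuity. As before, $z\le R_0$, $x(t)=G(w(t))$, and the solution is global.

The functions $\xi$ and $\dot\xi$ are bounded, so (1.4) shows that $\dot\xi$ is uniformly continuous. We use Barbalat's argument. By (2.14), $\int_0^\infty v^2dt<\infty$, whence $\xi\to0$. For every $\delta>0$,

$$\|\dot\xi(t)\|\le\delta^{-1}\|\xi(t+\delta)-\xi(t)\|+\sup_{0\le s\le\delta}\|\dot\xi(t+s)-\dot\xi(t)\|,$$

whence $\dot\xi\to0$. Now (1.4) gives $A^*w\to0$. Thus $w\to0$ and $x(t)\to\hat x:=G(0)$.

By (2.11), $Y:=(w,\xi)$ solves a linear system $\dot Y=L(t)Y$. The operators $L(t)$ converge in norm to the operator $\hat L$ corresponding to the linear equation $F'(\hat x)x=0$. Fix $c'<c''<c$. The bound for $R$ in (2.3), applied to this linear equation (with $M_1$ slightly increased if $a=1$), gives $\|e^{t\hat L}\|\le Ce^{-c''t}$. For large $t$ one has $C\|L(t)-\hat L\|\le c''-c'$, and Gronwall's inequality yields $\|Y(t)\|=O(e^{-c't})$. It remains to use $\|x(t)-\hat x\|\le M_1\|w(t)\|$. □

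## 3. Lower Bounds for Nearly Isometric Operators

We first prescribe a trajectory and then build an operator around it, as is done for cycles of the discrete heavy-ball method in [7]. The trajectory is a thin helix near the unit sphere. The operator fixes the helix and twists a narrow tube around it, so that the force in (1.5) is spent almost entirely on turning. To keep the distortion small we use a logarithmically slow twist, a device due to John [8].

Put $b:=(1+\rho)/\sqrt\rho\ge2$. Let $\eta>0$ be smaller than a suitable absolute constant, and let $0<q_0\le\eta^2/b$. In this section $C$ and the constants in $O(\cdot)$ are absolute, while $C_\eta$ depends only on $\eta$. We identify $\mathbb C$ with the real space $\mathbb R^2$, and fix a real $f\in C_0^\infty(\mathbb R)$ with $\|f\|_{L^2}=\|f'\|_{L^2}=1$. Two cases are treated together.

*Case I:* $H_0=\mathbb C$, $\ \omega(\vartheta)=e^{i\vartheta}$, $\ \nu=0$, $\ s_*=\eta/(bq_0^2)$.

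*Case II:* $H_0=\mathbb C\times L^2(\mathbb R)$, $\ \omega(\vartheta)=2^{-1/2}(e^{i\vartheta},f(\cdot-\vartheta))$, $\ \nu=1$, $\ s_*=\infty$.

In both cases $\|\omega\|=\|\omega'\|=1$, and all derivatives of $\omega$ are bounded. Let $H:=H_0\times\mathbb C$ and $J:=(-2,s_*+2)$. Infinite endpoints are always omitted from intervals. On $J$ define

$$q(s):=\frac{q_0}{1+\nu q_0s},\qquad \lambda(s):=\Big(1-2q^2-q^4-4b\int_0^sq^2\Big)^{1/2}.$$

Then $q'=-\nu q^2$, $q\le bq\le2\eta^2$ and $b|\int_0^sq^2|\le2\eta$. Hence $\lambda=1+O(\eta)$, and

$$\lambda'=-q\beta,\qquad\beta:=\frac2\lambda(bq-\nu q^2-\nu q^4),\qquad bq\le\beta\le3bq. \tag{3.1}$$

Define angles $\vartheta,\psi$, vanishing at $s=0$, and a curve $X:J\to H$ by

$$\vartheta'=\frac q\lambda\sqrt{1-\beta^2-4\nu q^4},\qquad\psi'=\frac1q,\qquad X:=\big(\lambda\,\omega(\vartheta),\ q^2e^{i\psi}\big).$$

Note that $q/2\le\vartheta'\le2q$. A direct computation gives

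$$\|X'\|^2=2q^2,\qquad\|X\|^2+\|X'\|^2=1-2b\int_0^s\|X'\|^2. \tag{3.2}$$

**Lemma 3.1.** *One has $\|X''\|\le C$ and $|\vartheta''|\le Cq^2$. There is a smooth function $S:J\to L(H)$ such that*

$$SX'=S^*X'=0,\qquad X''+bX'+e^{S^*}X=0, \tag{3.3}$$

$$\|S^{(j)}\|\le Cq^{-j}\quad(0\le j\le2),\qquad\|e^{\alpha S}\|\le1+C\eta\quad(|\alpha|\le1). \tag{3.4}$$

*Proof.* The triple $(q,bq,\lambda)$ stays near $(0,0,1)$. The operator $q^{-1}d/ds$ sends its components, and also $\vartheta$, to fixed smooth functions of this triple. Hence $\vartheta''=O(q^2)$, and for $j\le4$ the $j$-th derivative of $\lambda\omega(\vartheta)$ is $O(q^j)$. From $(q^me^{i\psi})'=q^{m-1}(i-m\nu q^2)e^{i\psi}$ we get

$$(q^2e^{i\psi})^{(j)}=q^{2-j}(i^j+O(q^2))e^{i\psi},\qquad j\le4.$$

In particular $\|X''\|\le C$. Put $n_0:=X'/\|X'\|$ and $p:=-X''-bX'$. Then

$$n_0=2^{-1/2}(\omega'(\vartheta),ie^{i\psi})+O(\eta),\qquad X=(\omega(\vartheta),0)+O(\eta),\qquad p=(0,e^{i\psi})+O(\eta),$$

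and the derivatives of order $j\le2$ of these three vectors are $O(q^{-j})$. The three leading terms are orthonormal. The Gram–Schmidt process applied to $n_0,X,p$ therefore yields a smooth orthonormal triple $n_0,n_1,n_2$ with the same derivative bounds.

Differentiating the second identity in (3.2) gives $(p,n_0)=(X,n_0)$. Thus

$$X=\alpha_0n_0+\alpha_1n_1,\qquad p=\alpha_0n_0+\alpha_1e^{l}(n_1\cos\varphi+n_2\sin\varphi),$$

where $l=O(\eta)$ and $\varphi=\pi/2+O(\eta)$ are smooth and obey the same derivative bounds. Set

$$Sn_1:=ln_1-\varphi n_2,\qquad Sn_2:=\varphi n_1+ln_2,\qquad S:=0\ \text{ on }\{n_1,n_2\}^\perp.$$

In the plane of $n_1,n_2$ the operator $e^{S^*}$ is $e^l$ times the rotation through $\varphi$. Hence $e^{S^*}X=p$, and (3.3), (3.4) follow. □

**Lemma 3.2.** *There is a $C^\infty$ diffeomorphism $F:H\to H$ such that $F(0)=0$, the norms of $F'$ and $[F']^{-1}$ are everywhere at most $1+C\eta$, and*

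$$F(X(s))=X(s),\qquad F'(X(s))=e^{S(s)},\qquad s\in[0,s_*]. \tag{3.5}$$

*In Case I, moreover, $\|F''\|\le C_\eta q_0^{-2}$ everywhere.*

*Proof.* We first check that different turns of $X$ are separated. Let $s<\tilde s$ and $\vartheta(\tilde s)-\vartheta(s)\ge2\pi$, so that $\int_s^{\tilde s}q\ge\pi$. In Case I this gives $\int_s^{\tilde s}q^2\ge\pi q(s)$. In Case II it gives $\int_s^{\tilde s}q^2=q(s)-q(\tilde s)\ge(1-e^{-\pi})q(s)$. By (3.1), in both cases

$$\|X(s)-X(\tilde s)\|\ge\lambda(s)-\lambda(\tilde s)\ge b\int_s^{\tilde s}q^2\ge q(s)>q(s)^2+q(\tilde s)^2. \tag{3.6}$$

Let $y_1\in\mathbb C$ denote the first coordinate of $y\in H$. Let $N$ be the set of $y$ for which some $s\in J$ satisfies

$$\|y-X(s)\|<q(s)^2,\qquad y_1=|y_1|e^{i\vartheta(s)}.$$

On $N$ one has $|y_1|\ge1/2$, and $s=:\sigma(y)$ is unique by (3.6). Locally $\sigma=\vartheta^{-1}(\arg y_1)$ for a branch of the argument. Hence $N$ is open, $\sigma$ is smooth, $\sigma(X(s))=s$, and

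$$\|D\sigma\|+\|D^2\sigma\|\le C/q. \tag{3.7}$$

Here and below $q$ stands for $q(\sigma(y))$.

Choose a smooth $\zeta:J\to[0,1]$ that equals $1$ on $[0,s_*]$, vanishes outside $J_1:=[-1,s_*+1]$, and has $|\zeta'|+|\zeta''|\le C$. Choose a smooth $\chi:[0,\infty)\to[0,1]$, depending only on $\eta$, that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|\ell\chi'(\ell)|\le\eta$. A slowly varying function of $\log\ell$ will do. For $y\in N$ put

$$d:=y-X(\sigma),\qquad\ell:=\|d\|/q^2,\qquad Q:=\zeta(\sigma)\chi(\ell)S(\sigma),$$

$$F(y):=X(\sigma)+e^Qd=y+(e^Q-I)d.$$

For $y\notin N$ put $F(y):=y$.

This map is smooth on $N$ and equals the identity outside $\mathcal T:=\{y\in N:\sigma\in J_1,\ \ell\le\eta\}$. We claim that $\mathcal T$ is closed in $H$. Let $y^n\in\mathcal T$, $y^n\to y$, and $s_n:=\sigma(y^n)$. If $s_n\to\infty$ along a subsequence, we are in Case II, and along it $X(s_n)\to y$ and $\vartheta(s_n)\to\infty$. This is impossible, because the $L^2$ component of $X(s_n)$ then tends weakly to zero and has norm at least $1/2$. So a subsequence of $s_n$ converges in $J_1$, and passing to the limit gives $y\in\mathcal T$. Consequently $F\in C^\infty(H)$. Also $F(0)=0$, since $0\notin N$.

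By (3.3), $e^QX'(\sigma)=X'(\sigma)$. The terms containing $X'(\sigma)D\sigma$ therefore cancel in $F'$, and

$$F'(y)g=e^Qg+(D(e^Q)[g])\,d,\qquad y\in N,\ g\in H. \tag{3.8}$$

Setting $d=0$ gives (3.5). From (3.2) and (3.7) we have $\|Dd\|\le C$, and $\|D\ell\|\le Cq^{-2}$ where $d\ne0$. Together with (3.4) this gives $\|Q\|\le C$ and $\|DQ\|\le Cq^{-2}(1+|\chi'(\ell)|)$. By (3.8),

$$\|F'(y)-e^Q\|\le C(\ell+|\ell\chi'(\ell)|)\le C\eta,\qquad y\in\mathcal T.$$

In view of (3.4), $F'(y)$ is invertible, and both it and its inverse have norm at most $1+C\eta$. Lemma 2.2, applied with arbitrarily large $r$, shows that $F$ is a diffeomorphism.

In Case I, $q$ is constant. By Lemma 3.1 and (3.7), on $N$

$$\|D^jd\|\le Cq^{2-2j},\qquad\|D^jQ\|\le C_\eta q^{-2j},\qquad0\le j\le2.$$

For the second bound we use that $\chi$ is constant near $0$, so that $\|d\|$ is differentiated only where $\|d\|\ge q^2/C_\eta$. The product rule applied to $(e^Q-I)d$ gives $\|F''\|\le C_\eta q^{-2}$. □

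**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there is $k=k(\varepsilon)>0$ with the following property. Let $\rho>0$. Let either $H=\mathbb R^4$ and $M\ge(1+\rho)^2/(k\rho)$, or let $H$ be an infinite-dimensional separable real Hilbert space. Then there are a $C^\infty$ diffeomorphism $F:H\to H$ with $F(0)=0$, and initial data $x_0,\xi_0$, such that*

$$\|F'(x)\|\le1+\varepsilon,\qquad\|[F'(x)]^{-1}\|\le1+\varepsilon\qquad\forall x\in H,$$

$$\|F(x_0)\|^2+\|\xi_0\|^2/\rho=1,\qquad\|\xi_0\|\le\varepsilon\min\{1,\rho\},$$

*and the following statements hold for the solution of (1.3)-(1.4).*

*1. If $H=\mathbb R^4$, then $\|F''\|\le M$ everywhere, and*

$$\|F(x(t))\|\ge1-\varepsilon\qquad\text{for }0\le t\le\frac{kM}{1+\rho}.$$

*2. If $H=\mathbb R^4$, then $\|x(t)-x_0\|\ge2-\varepsilon$ for some $t$.*

*3. If $H$ is infinite-dimensional, then $\|F(x(t))\|\ge1-\varepsilon$ for all $t\ge0$.*

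*Proof.* Use Case I for $\mathbb R^4$ and Case II otherwise, with $\eta$ sufficiently small in terms of $\varepsilon$. Take $F$ from Lemma 3.2, and put $x(t):=X(\sqrt\rho\,t)$ and $\xi:=-\dot x$. For $\sqrt\rho\,t\in[0,s_*]$, relations (3.3) and (3.5) show that the left-hand side of (1.5) equals

$$\rho X''+\sqrt\rho(1+\rho)X'+\rho e^{S^*}X=\rho(X''+bX'+e^{S^*}X)=0.$$

So on this interval $(x,\xi)$ is the unique solution of (1.3)-(1.4) with its initial data. By (3.2), $\|F(x_0)\|^2+\|\xi_0\|^2/\rho=1$ and

$$\|\xi_0\|=\sqrt{2\rho}\,q_0\le\sqrt2\,\eta^2\frac{\rho}{1+\rho}.$$

On the same interval $\|F(x(t))\|\ge\lambda\ge1-C\eta$. In Case II, with $q_0=\eta^2/b$, this proves statement 3.

In Case I let $C_\eta$ be the constant of Lemma 3.2, and put $k:=\eta^4/C_\eta$ and $q_0:=(C_\eta/M)^{1/2}$. The hypothesis $M\ge b^2/k$ ensures $q_0\le\eta^2/b$. Then $\|F''\|\le M$ and

$$\frac{s_*}{\sqrt\rho}=\frac{\eta M}{C_\eta(1+\rho)}\ge\frac{kM}{1+\rho},$$

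which proves statement 1. Finally, $\vartheta(s_*)\ge q_0s_*/2\ge1/(2\eta)>\pi$. At the point where $\vartheta(s)=\pi$,

$$\|X(s)-X(0)\|\ge\lambda(s)+\lambda(0)\ge2-C\eta.$$

This proves statement 2. □

**Remark 3.4.** In these examples one may take $M_1=1+\varepsilon$, so that $z_0+R_0\le2+2\varepsilon$. By statement 2, whatever the gain, the sufficient radius $z_0+R_0$ in Theorem 2.3 cannot be multiplied by a fixed factor smaller than $1$: the trajectory may then leave the ball. By statement 3, uniform continuity in Theorem 2.6 cannot be replaced by $C^\infty$ smoothness. Newton's method (1.2) converges for the same operator from every initial point.

For $a>0$ and $h\ge0$, consider all problems (1.3)-(1.4), in all Hilbert spaces, for which assumptions 1 and 2 of Theorem 2.3 hold in the whole space and

$$\rho=aM_1^2,\qquad KR_0\le h,\qquad u_0\le2R_0.$$

The last condition holds, for example, if $\xi_0=0$. Let $T(a,h,\delta)$ be the least $T$ such that $M_1\|F(x(t))\|\le\delta R_0$ for all $t\ge T$ and all these problems.

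**Corollary 3.5.** *There is an absolute constant $C$ such that for all $a>0$, $h\ge0$ and $0<\delta\le1/2$,*

$$\frac1C\Big(\frac h{1+a}+\frac{\log(1/\delta)}{\min\{1,a\}}\Big)\le T(a,h,\delta)\le C\Big(\frac h{1+a}+\frac{\log(1/\delta)}{\min\{1,a\}}\Big).$$

*Proof.* If $a\notin(1/2,2)$, then $|1-a|\ge\max\{1/2,(1+a)/3\}$, and (2.7) gives

$$T(a,h,\delta)\le\frac{3h}{1+a}+\frac{\log(5/\delta)}c.$$

If $a\in(1/2,2)$, replace $M_1$ by $2M_1$. This replaces $(a,h)$ by $(a/4,4h)$ and leaves the ratios $z/R_0$ and $u_0/R_0$ unchanged, so the previous bound applies.

Example (2.15) gives $T(a,h,\delta)\ge c^{-1}\log(1/\delta)$. Let $k=k(1/4)$ be the constant of Theorem 3.3. If $h\le3(1+a)^2/(ka)$, then $h/(1+a)\le6/(kc)$, and the lower bound follows.

Otherwise apply Theorem 3.3 in $\mathbb R^4$ with $\varepsilon=1/4$, $M_1=5/4$, $\rho=aM_1^2$ and $M_3=M=h/M_1^2$. Its hypothesis on $M$ holds because $M_1^4<3$. Here $R_0=M_1$, $KR_0=h$ and $u_0\le2R_0$. By statement 1,

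$$T(a,h,\delta)\ge\frac{kM}{1+\rho}\ge\frac{kh}{3(1+a)}.$$

Averaging this with the bound from (2.15) completes the proof. □
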